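# Short Proofs for Functional Gradient Boosting of Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** ResFGB, due to Nitanda and Suzuki (2018), grows a residual network by functional gradient steps. We give short proofs of its convergence theorems for the empirical and the expected risk. Each layer is an ordinary gradient step in one matrix, so a single Taylor inequality replaces the original calculus in function spaces and reproducing kernel Hilbert spaces. Both theorems are obtained at full strength, and the expected risk bound improves to essentially its square. We also treat the accompanying margin bound, which is false as printed. We prove it for odd activations and prove a corrected version for all Lipschitz activations.

## 1. Introduction

Gradient boosting builds a predictor by repeatedly adding an approximation to the negative gradient of the risk (Mason et al., 1999; Friedman, 2001). Nitanda and Suzuki (2018), cited below as [NS], applied this idea to the feature map, so that every step adds a residual layer. Their analysis has four theorems, and we keep the numbering of the arXiv version. We take the main result to be the convergence of the method, for the empirical risk (Theorem 1) and for the expected risk (Theorem 4). We also treat the faster rate (Theorem 2) and the margin bound (Theorem 3).

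The simplification comes from a matrix that [NS] introduce in order to compute a layer. This matrix is the Euclidean gradient of the risk with respect to the layer's output weights, and the kernel norm in their analysis is its Frobenius norm. Working with the matrix throughout has the following effect.

| Result | Steps of [NS] no longer needed | Replacement |
|---|---|---|
| Theorem 1 | Fréchet expansion of the partially minimized risk; reproducing kernel estimates | One Taylor inequality |
| Theorem 2 | A second descent calculation; consistency of conditional probabilities | The descent step of Theorem 1 |
| Theorem 3 | The multiclass margin theorem; consistency of conditional probabilities | One contraction lemma, proved here, for both the margin and odd activations |
| Theorem 4 | Kernel operators and their adjoint identity; a tail bound for every matrix entry; a comparison of squared gradient norms | The same Taylor inequality; one matrix deviation per batch |

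The last of these steps costs [NS] a square root, and removing it improves the rate. For Theorem 3 we do not recover the printed constant for every activation. Section 5 says exactly what is false, what is proved, and what remains undecided.

**Related work.** The closest proofs are those of [NS], and we know of no other proof of their theorems. We retain their plan of telescoping a descent inequality and conditioning on earlier batches. Huang et al. (2018), Nitanda and Suzuki (2020), Suggala et al. (2020) and Zozoulenko et al. (2025) analyze other layerwise boosting methods under different hypotheses. Oono and Suzuki (2020) adapt the strategy of [NS] to a finite-dimensional transductive problem.

Our margin argument combines known ideas. The ramp loss is used as in Koltchinskii and Panchenko (2002). The contraction lemma is Maurer's (2016) argument, which extends that of Meir and Zhang (2003), applied to the maximum norm. The role of odd activations was noted by Neyshabur et al. (2015). For other activations we use a moment version of the device of Golowich et al. (2018).

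## 2. Preliminary

This section fixes the notation. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, with inner product $\langle\cdot,\cdot\rangle$. As in [NS], suprema and selections are taken to be measurable.

**Problem setting.** Let $\nu$ be a distribution on $\mathbb R^d\times\{1,\dots,c\}$, where $c\ge2$. Let $\nu_n$ be the empirical measure of $n$ independent draws $(x_i,y_i)$. A predictor has the form $f=w^\top\phi$, with $w\in\mathbb R^{d\times c}$ and square-integrable $\phi:\mathbb R^d\to\mathbb R^d$. For a distribution $\mu$ and $\lambda>0$, put

$$
\mathcal L_\mu(f)=\mathbb E_\mu\, l(f(X),Y),\qquad 
\mathcal R_\mu(\phi,w)=\mathcal L_\mu(w^\top\phi)+\tfrac\lambda2\|w\|^2 .
$$

We write $\mathcal L_n,\mathcal R_n$ when $\mu=\nu_n$, and set $c_\lambda^2=2\max_y l(0,y)/\lambda$.

**Assumption 1.** The loss $l(\zeta,y)$ is nonnegative, convex and $C^2$ in $\zeta$, and its Hessian has spectral norm at most $A$.

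The logistic loss is $l(\zeta,y)=-\log\big(e^{\zeta_y}/\sum_ke^{\zeta_k}\big)$. The margin is $m_f(x,y)=f_y(x)-\max_{k\ne y}f_k(x)$.

**Functional gradient.** Let $r_f(x,y)=\partial_\zeta l(f(x),y)$. The $L_1$ norms of the empirical and expected functional gradients of [NS] are

$$
G_n(f)=\mathbb E_{\nu_n}\|r_f\|,\qquad G(f)=\mathbb E_\nu\big\|\mathbb E_\nu[r_f\mid X]\big\| .
$$

By Jensen's inequality, $G(f)\le\mathbb E_\nu\|r_f\|$.

## 3. Basic Property of a Residual Layer

We record the two inequalities on which the analysis rests. The first bounds the change in risk caused by one layer.

**Proposition 1.** *Let Assumption 1 hold, and let $\iota:\mathbb R^d\to\mathbb R^D$ satisfy $\|\iota\|^2\le K$. Put $f=w^\top\phi$ and $V_\mu=\mathbb E_\mu[w\,r_f\,\iota(\phi)^\top]$. Then, for every $V\in\mathbb R^{d\times D}$,*

$$
\mathcal R_\mu\big(\phi-\eta V\iota(\phi),w\big)\le \mathcal R_\mu(\phi,w)-\eta\langle V_\mu,V\rangle+\tfrac{\eta^2}{2}AK\|w\|^2\|V\|^2 .
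$$

The second is the pointwise form of estimates that [NS] derive through conditional probabilities.

**Proposition 2.** *For the logistic loss and $\delta>0$, at every point $(x,y)$,*

$$
\|r_f\|\ \ge\ 1-e^{-l(f(x),y)}\ \ge\ \frac{\mathbf 1[m_f\le\delta]}{1+e^\delta}.
$$

## 4. Algorithm Description

The two algorithms of [NS] share one update. Step $t=0,\dots,T-1$ uses an empirical measure $\mu_t$ and a weight matrix $w_{t+1}$. Write

$$
f_t=w_{t+1}^\top\phi_t,\qquad r_t=r_{f_t},\qquad g_t=w_{t+1}r_t .
$$

The step uses $\mu_t$ to choose an embedding $\iota_t:\mathbb R^d\to\mathbb R^D$ from a class $\mathcal F$, and sets

$$
V_t=\mathbb E_{\mu_t}\big[g_t\,\iota_t(\phi_t)^\top\big],\qquad \phi_{t+1}=\phi_t-\eta_tV_t\,\iota_t(\phi_t).
$$

The matrix $V_t$ is called $A_t$ in [NS].

**Algorithm 1 (ResFGB).** Take $\mu_t=\nu_n$. For $t<T_0$, let $w_{t+1}$ minimize $\mathcal R_n(\phi_t,\cdot)$. For $t\ge T_0$, let $w_{t+1}=w_t$.

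**Algorithm 2 (sample-splitting ResFGB).** Fix $\phi_0$ and $w_0$, and keep $w_{t+1}=w_0$ and $\eta_t=\eta$. Take $T\le n$ disjoint batches of size $m=\lfloor n/T\rfloor$, and let $\mu_t$ be the empirical measure of batch $t$.

When $T_0=0$, Algorithm 1 is understood to start from $\|w_0\|\le c_\lambda$. The proofs in [NS] use this tacitly, and it cannot be dropped. For example, take $l=\frac12\|\zeta-e_y\|^2$, $n=\lambda=\eta_t=1$, $\iota_t\equiv1$ and $w_0=2I$. Then $r_{t+1}=-3r_t$.

**Choice of embedding.** The weak learning condition of [NS] reads as follows.

**Assumption 2.** There are $K,\gamma,q>0$, $\epsilon\ge0$ and $p\ge1$ such that, almost surely and at every step, $\|\iota_t\|^2\le K$ and

$$
\gamma\big(\mathbb E_{\mu_t}\|g_t\|^p\big)^{q/p}-\gamma\epsilon\le\|V_t\|^2 .
$$

In [NS] the right side is the squared kernel norm

$$
\mathbb E_{\mu_t\otimes\mu_t}\Big[\big\langle g_t(X,Y),g_t(X',Y')\big\rangle\,\big\langle\iota_t(\phi_t(X)),\iota_t(\phi_t(X'))\big\rangle\Big].
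$$

Expanding $\langle V_t,V_t\rangle$ gives exactly this expression.

**Assumption 3.** There is $\sigma>0$ such that $\|w_{t+1}v\|\ge\sigma\|v\|$ for every $t$ and every value $v$ of $\partial_\zeta l$.

This follows from the hypothesis $w_t^\top w_t\succeq\sigma^2I$ for $0\le t\le T_0$, which is made in [NS]. Put $a_t=(\mathbb E_{\mu_t}\|r_t\|^p)^{1/p}$. Assumptions 2 and 3 give

$$
\mathbb E_{\mu_t}\|r_t\|\le a_t,\qquad \gamma\sigma^qa_t^q\le\|V_t\|^2+\gamma\epsilon. \tag{1}
$$

## 5. Convergence Analysis

We now state the results and compare them with those of [NS]. The proofs are in the Appendix.

**Empirical risk minimization.** The first theorem is the global convergence rate, with the original constants.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $\eta_t=\eta\le1/(Ac_\lambda^2K)$ satisfies*

$$
\frac1T\sum_{t=0}^{T-1}G_n(f_t)^q\le\frac{2\mathcal R_n(\phi_0,w_1)}{\eta\gamma\sigma^qT}+\frac{\epsilon}{\sigma^q}.
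$$

**Theorem 2.** *Let $l$ be the logistic loss, and let Assumptions 1–3 hold with $(\epsilon,p,q)=(0,1,2)$. Run Algorithm 1 with $T_0\le1$ and $T$ even, using rates $\eta_{\rm I},\eta_{\rm II}\le\gamma/(Ac_\lambda^2K^2)$ in the two halves. Suppose $l(f_t(x_i),y_i)\le H$ for all $t,i$. Put $\alpha=\gamma\sigma^2(1-e^{-H})^2/(2H^2)$ and $L_0=\mathcal L_n(f_0)$. Then*

$$
\frac1T\sum_{t=0}^{T/2-1}G_n(f_t)^2\le\frac{2L_0}{\eta_{\rm I}\gamma\sigma^2T},\qquad
\frac1T\sum_{t=T/2}^{T-1}G_n(f_t)^2\le\frac{4L_0}{\eta_{\rm II}\gamma\sigma^2(2+\eta_{\rm I}\alpha L_0T)T}.
$$

**Remark.** (i) In [NS], $\alpha$ is defined only within the proof, which is for the logistic loss. It is smaller than ours by a factor $c$.

(ii) The restriction $T_0\le1$ excludes no case covered there. For the logistic loss the entries of $r_f$ sum to zero. A minimizer $w$ satisfies $\lambda w=-\mathbb E_{\nu_n}[\phi\,r_f^\top]$, so $w\mathbf 1=0$ and $w^\top w$ is singular. The eigenvalue hypothesis of [NS] therefore forces $T_0=0$ for this loss. Assumption 3 avoids the obstruction, because it concerns only vectors whose entries sum to zero.

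**Generalization bound.** Let $\psi$ be an $L$-Lipschitz activation. Let $\mathcal G$ be the class of predictors $w^\top\phi_{T-1}$, where

$$
\phi_0(x)=x,\qquad \phi_{t+1}=\phi_t-D_t\psi(C_t\phi_t),
$$

and the rows of $w^\top$, $C_t$ and $D_t$ have $\ell_1$ norms at most $\Lambda_w$, $\Lambda$ and $\Lambda_t'$. With $L,\Lambda>0$, define

$$
P=\prod_{t=0}^{T-2}(1+L\Lambda\Lambda_t'),\qquad b=\frac{|\psi(0)|}{L\Lambda},\qquad
\kappa=\begin{cases}1&\text{if }\psi-\psi(0)\text{ is odd},\\ \sqrt{e(1+2\log P)}&\text{otherwise.}\end{cases}
$$

**Theorem 3.** *Let $l$ be the logistic loss, and suppose $\|X\|\le\Lambda_\infty$ almost surely. Fix $\delta>0$ and $\rho\in(0,1)$. With probability at least $1-\rho$, every $f\in\mathcal G$ satisfies*

$$
\mathbb P_\nu[m_f\le0]\le\frac{4c\,\kappa(\Lambda_\infty+b)\Lambda_wP}{\delta\sqrt n}+\sqrt{\frac{\log(1/\rho)}{2n}}+(1+e^\delta)\,G_n(f).
$$

The bound printed in [NS] has $2c^3\Lambda_\infty$ in place of $4c\,\kappa(\Lambda_\infty+b)$, and an extra factor $\sqrt c$ in the last term. Theorem 3 implies it whenever $\kappa(1+b/\Lambda_\infty)\le c^2/2$. This covers every odd activation. It also covers ReLU when $e(1+2\log P)\le c^4/4$.

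The printed bound is false for general $\psi$. Take $c=3$, $T=2$, $\rho=\frac12$ and $d=n=\Lambda=\Lambda_w=\delta=1$. Let $\psi$ be the sigmoid, $X=0$, $Y$ uniform, and $\Lambda_0'=2s$. Then $\mathcal G$ contains a predictor with $f(0)=se_{y_1}$, whose error is $2/3$. Choosing $s$ large and then $\Lambda_\infty$ small brings the printed bound arbitrarily close to $\sqrt{(\log2)/2}<0.59$, for every sample.

The original proof also has a gap when $\psi(0)=0$. Signed weights put an absolute value inside the Rademacher supremum, and contraction with constant one can then fail. For the vectors $(1,0,-1)$, $(0,1,1)$, $(1,1,0)$ and uniform signs $\xi$, the quantity $\mathbb E\max_u|\langle\xi,u\rangle|$ is $3/2$. After applying ReLU it is $7/4$. We neither prove nor refute the printed bound in the remaining cases with $\psi(0)=0$.

**Sample-splitting technique.** We turn to the expected risk, under the boundedness and complexity hypotheses of [NS].

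**Assumption 4.** We have $\|\partial_\zeta l\|\le B$ and $\|w_0\,\partial_\zeta l(w_0^\top z,y)\|\le\beta$ everywhere. Every $\iota\in\mathcal F$ satisfies $\|\iota\|^2\le K$, and each coordinate class of $\mathcal F$ is a VC-subgraph class.

As in [NS], $M$ denotes a constant depending only on $\mathcal F$ and its bound $K$. It is supplied by Lemma B. Put $\mathcal R_0=\mathcal R_\nu(\phi_0,w_0)$, and let $t_*$ minimize $a_t$.

**Theorem 4.** *Let Assumptions 1–4 hold. For $\rho\in(0,1)$, put $\tau=\log(2T/\rho)$ and*

$$
\Gamma=\frac{\mathcal R_0}{\eta T}+\beta^2\sqrt{\frac Km}\Big(M\sqrt D+\sqrt{2K\tau}\Big)+\frac\eta2A\|w_0\|^2K^2\beta^2+\gamma\epsilon .
$$

*With probability at least $1-\rho$, Algorithm 2 satisfies*

$$
G(f_{t_*})\le B\sqrt{\frac{\tau}{2m}}+\frac{\Gamma^{1/q}}{\gamma^{1/q}\sigma}.
$$

The original statement is essentially the square root of this one.

**Corollary 1 (Theorem 4 of [NS]).** *Suppose in addition that $w_0^\top w_0\succeq\sigma^2I$. Let $\bar\Gamma$ be $\Gamma$ with its second term replaced by*

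$$
\beta^2\sqrt{\frac{KdDT}{n}}\left(2M+\sqrt{2K\log\frac{2dDT}\rho}\right).
$$

*Then, with probability at least $1-\rho$,*

$$
G(f_{t_*})\le B\left(\frac{2T}n\log\frac T\rho\right)^{1/4}+\sqrt{\frac{B}{\gamma^{1/q}\sigma}}\;\bar\Gamma^{1/(2q)} .
$$

For example, take $q=2$, $\epsilon=0$, $T\asymp\sqrt n$ and $\eta=T^{-1/2}$, with the other constants fixed. Up to logarithms, Theorem 4 gives $n^{-1/8}$ where the original gives $n^{-1/16}$. The proof in [NS] reaches confidence $1-2\rho$ and identifies $\lfloor n/T\rfloor$ with $n/T$. Corollary 1 holds exactly as printed.

## 6. Conclusion

The convergence of ResFGB follows from one Taylor inequality in the output matrix of a layer. Averaging it over the sample gives the empirical rates, and averaging it over the population gives a sharper expected risk bound. We leave open whether the factor $\kappa$ can be removed from the margin bound for ReLU.

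# Appendix

## A. Auxiliary Lemmas

We collect the general probability facts used below. Theorems 1 and 2 need none of them, and Theorem 4 needs only Lemmas A(i) and B. Throughout, $\xi_i$ and $\xi_{ij}$ are independent uniform signs.

**Lemma A.** *(i) (McDiarmid, 1989.) Suppose a function $F$ of $m$ independent variables changes by at most $s$ when one variable is changed. Then $\mathbb P\big[F-\mathbb EF>s\sqrt{m\tau/2}\big]\le e^{-\tau}$ for $\tau>0$.*

*(ii) (Symmetrization; Mohri et al., 2018, Section 3.1.) For a uniformly bounded class of functions $h$,*

$$
\mathbb E\sup_h(\mathbb E_\nu h-\mathbb E_{\nu_n}h)\le\frac2n\,\mathbb E\sup_h\sum_i\xi_ih(x_i,y_i).
$$

**Lemma B** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). *Let $\mathcal H$ be a VC-subgraph class of real functions bounded by $\sqrt K$. There is a constant $M$, depending only on $K$ and the VC index, such that for every fixed map $\phi$ and every fixed real $g\in L_2(\nu)$,*

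$$
\mathbb E\sup_{h\in\mathcal H}\big|(\mathbb E_{\nu_m}-\mathbb E_\nu)[g\,h(\phi)]\big|^2\le\frac{M^2}{m}\,\mathbb E_\nu g^2 .
$$

This is the entropy maximal inequality for the second moment, with envelope $\sqrt K|g|$. The constant does not depend on $g$ or $\phi$, because they only change the measure under which $\mathcal H$ is covered, and the VC covering bound holds for all measures. [NS] rely on the corresponding first-moment bound. We fix one $M\ge\sqrt K$ that works for all coordinate classes of $\mathcal F$.

**Lemma C** (after Maurer, 2016). *Let $h_i:\Theta\to\mathbb R$ and $v_i:\Theta\to\mathbb R^k$ be bounded, with $|h_i(\theta)-h_i(\theta')|\le\|v_i(\theta)-v_i(\theta')\|_\infty$ for all $\theta,\theta'$. Then*

$$
\mathbb E\sup_\theta\sum_i\xi_ih_i(\theta)\le\mathbb E\sup_\theta\sum_{i,j}\xi_{ij}v_{ij}(\theta).
$$

*Proof.* Replace one summand at a time. Condition on the other signs and call the sum of the other terms $u(\theta)$. For $\omega$ uniform on $\{\pm1\}^k$ we have $z_j=\mathbb E[\omega_j\langle\omega,z\rangle]$, so $\|z\|_\infty\le\mathbb E|\langle\omega,z\rangle|$. With primes denoting values at $\theta'$,

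$$
2\,\mathbb E\sup_\theta(u+\xi_ih_i)=\sup_{\theta,\theta'}(u+u'+h_i-h_i')\le\mathbb E\sup_{\theta,\theta'}\big(u+u'+|\langle\omega,v_i-v_i'\rangle|\big).
$$

Symmetry in $\theta,\theta'$ removes the absolute value. The right side then equals $2\,\mathbb E\sup_\theta(u+\langle\omega,v_i\rangle)$. ∎

The last lemma is needed only when $\psi-\psi(0)$ is not odd.

**Lemma D.** *(i) (Ledoux and Talagrand, 1991, (4.20).) Let $\Phi$ be convex and nondecreasing, let $U\subset\mathbb R^n$ be bounded, and let $\chi$ be $L$-Lipschitz with $\chi(0)=0$. Then*

$$
\mathbb E\,\Phi\Big(\sup_{u\in U}\sum_i\xi_i\chi(u_i)\Big)\le\mathbb E\,\Phi\Big(L\sup_{u\in U}\sum_i\xi_iu_i\Big).
$$

*(ii) (Khintchine–Kahane; de la Peña and Giné, 1999, Section 1.3.) For Euclidean vectors $x_i$ and real $k\ge2$,*

$$
\Big(\mathbb E\Big\|\sum_i\xi_ix_i\Big\|^k\Big)^{2/k}\le(k-1)\sum_i\|x_i\|^2 .
$$

## B. Proofs

### B.1 Proofs of Section 3

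*Proof of Proposition 1.* The layer changes $f$ by $-\eta h$, where $h=w^\top V\iota(\phi)$. Taylor's theorem gives

$$
l(f-\eta h,y)\le l(f,y)-\eta\langle r_f,h\rangle+\tfrac{\eta^2}2A\|h\|^2 .
$$

Here $\langle r_f,h\rangle=\langle w\,r_f\,\iota(\phi)^\top,V\rangle$ and $\|h\|^2\le K\|w\|^2\|V\|^2$. Average over $\mu$. ∎

*Proof of Proposition 2.* Coordinate $y$ of $r_f$ is $e^{-l}-1$, which gives the first inequality. Also $e^{l}\ge1+e^{-m_f}$, so $1-e^{-l}\ge1/(1+e^{m_f})$, which gives the second. ∎

### B.2 Empirical risk minimization and generalization bound

*Proof of Theorem 1.* Comparing a minimizer of $\mathcal R_n(\phi_t,\cdot)$ with $w=0$ shows that its norm is at most $c_\lambda$. Hence $\|w_{t+1}\|\le c_\lambda$ for all $t$. Proposition 1 with $\mu=\nu_n$ and $V=V_\mu=V_t$ gives

$$
\mathcal R_n(\phi_{t+1},w_{t+1})\le\mathcal R_n(\phi_t,w_{t+1})-\tfrac{\eta_t}2\|V_t\|^2. \tag{2}
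$$

Refitting $w$ cannot increase $\mathcal R_n$, and $\mathcal R_n\ge0$. Therefore $\sum_t\|V_t\|^2\le2\mathcal R_n(\phi_0,w_1)/\eta$. Now average (1) over $t$. ∎

*Proof of Theorem 2.* We have $\gamma(\mathbb E_{\nu_n}\|g_t\|)^2\le\|V_t\|^2\le K(\mathbb E_{\nu_n}\|g_t\|)^2$ and $\|g_t\|\ge\sigma\|r_t\|>0$. Thus $\gamma\le K$, and both rates are small enough for (2). The weight $w_1$ never changes, so the penalty cancels in (2).

Put $L_t=\mathcal L_n(w_1^\top\phi_t)$. Proposition 2 and the concavity of $1-e^{-s}$ give $G_n(f_t)\ge L_t(1-e^{-H})/H$. By (1) and (2),

$$
L_t-L_{t+1}\ge\tfrac12\eta_t\gamma\sigma^2G_n(f_t)^2\ge\eta_t\alpha L_t^2. \tag{3}
$$

Dividing by $L_tL_{t+1}\le L_t^2$ gives $1/L_{t+1}-1/L_t\ge\eta_t\alpha$. Hence $L_{T/2}\le2L_0/(2+\eta_{\rm I}\alpha L_0T)$. Sum the first inequality of (3) over each half of the run. ∎

*Proof of Theorem 3.* Fix the sample and let

$$
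Z_t=\sup\Big\|\sum_i\xi_i\phi_t(x_i)\Big\|_\infty,
$$

where the supremum is over admissible weights. We first show that

$$
\mathbb EZ_{T-1}\le\kappa P(\Lambda_\infty+b)\sqrt n. \tag{4}
$$

Let $U_t$ be the symmetric set of vectors $(a^\top\phi_t(x_i))_{i\le n}$ with $\|a\|_1\le\Lambda$ and $\phi_t$ admissible. Then $\sup_{u\in U_t}\langle\xi,u\rangle=\Lambda Z_t$. Put

$$
\chi=\psi-\psi(0),\qquad W_t(\xi)=\sup_{u\in U_t}\sum_i\xi_i\chi(u_i)\ge0,\qquad S=\Big|\sum_i\xi_i\Big| .
$$

The row bound on $D_t$ gives

$$
Z_{t+1}\le Z_t+\Lambda_t'\big(\max\{W_t(\xi),W_t(-\xi)\}+L\Lambda bS\big). \tag{5}
$$

If $\chi$ is odd, then $W_t(-\xi)=W_t(\xi)$, and Lemma C gives $\mathbb EW_t\le L\Lambda\,\mathbb EZ_t$. So $\mathbb EZ_t+b\,\mathbb ES$ grows by a factor of at most $1+L\Lambda\Lambda_t'$ at step $t$. By Cauchy–Schwarz its initial value is at most $(\Lambda_\infty+b)\sqrt n$. This proves (4) in the odd case.

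For general $\chi$, take $L_k$ norms in (5), with $k=2+2\log P$. By Lemma D(i), the maximum has norm at most $2^{1/k}\|W_t\|_{L_k}\le2^{1/k}L\Lambda\|Z_t\|_{L_k}$. So $\|Z_t\|_{L_k}+b\|S\|_{L_k}$ grows by a factor of at most

$$
1+2^{1/k}L\Lambda\Lambda_t'\le(1+L\Lambda\Lambda_t')^{1+1/k},
$$

where we used $2^{1/k}\le1+1/k$ and Bernoulli's inequality. By Lemma D(ii) its initial value is at most $(\Lambda_\infty+b)\sqrt{(k-1)n}$. Since $P^{1/k}\le\sqrt e$, (4) follows.

Now let $h_f=\min\{1,(1-m_f/\delta)_+\}$. By Proposition 2,

$$
\mathbf 1[m_f\le0]\le h_f\le(1+e^\delta)\|r_f\|. \tag{6}
$$

As a function of $f(x)$, $h_f$ is $(2/\delta)$-Lipschitz in the maximum norm. Lemmas A(ii) and C therefore give

$$
\mathbb E\sup_{f}(\mathbb E_\nu h_f-\mathbb E_{\nu_n}h_f)\le\frac4{\delta n}\,\mathbb E\sup_f\sum_{i,j}\xi_{ij}f_j(x_i)\le\frac{4c\Lambda_w}{\delta n}\,\mathbb EZ_{T-1}.
$$

The supremum on the left changes by at most $1/n$ when one observation changes. Apply Lemma A(i) with $\tau=\log(1/\rho)$, and use (4) and (6). ∎

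### B.3 Sample-splitting technique

*Proof of Theorem 4.* Condition on the batches before step $t$. This fixes the functions $\phi_t$, $r_t$ and $g_t$. Let

$$
\Delta_t=\sup_{\iota\in\mathcal F}\big\|(\mathbb E_{\mu_t}-\mathbb E_\nu)[g_t\,\iota(\phi_t)^\top]\big\| .
$$

Summing Lemma B over the matrix entries gives $\mathbb E\Delta_t^2\le M^2D\beta^2/m$. Changing one observation changes $\Delta_t$ by at most $2\beta\sqrt K/m$, and $\mathbb E_{\mu_t}\|r_t\|$ by at most $B/m$. By Lemma A(i), outside an event of probability at most $2Te^{-\tau}=\rho$, every $t$ satisfies

$$
\Delta_t\le\frac{\beta\,(M\sqrt D+\sqrt{2K\tau})}{\sqrt m},\qquad 
G(f_t)\le\mathbb E_\nu\|r_t\|\le a_t+B\sqrt{\frac\tau{2m}}. \tag{7}
$$

Apply Proposition 1 with $\mu=\nu$, $\iota=\iota_t$ and $V=V_t$. Since $\|V_t\|\le\beta\sqrt K$ and $\|V_\nu-V_t\|\le\Delta_t$,

$$
\|V_t\|^2\le\frac{\mathcal R_\nu(\phi_t,w_0)-\mathcal R_\nu(\phi_{t+1},w_0)}\eta+\beta\sqrt K\,\Delta_t+\frac\eta2A\|w_0\|^2K^2\beta^2 .
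$$

Averaging over $t$ and using (1) and (7) gives $\gamma\sigma^qa_{t_*}^q\le\Gamma$. Substitute this into the second bound of (7). ∎

*Proof of Corollary 1.* Suppose $T\ge2$. Then $m\ge n/(2T)$ and $\tau\le2\log(T/\rho)$, so $\tau/(2m)\le(2T/n)\log(T/\rho)$. The eigenvalue hypothesis forces $d\ge c\ge2$, so $1/m\le dT/n$ and $\Gamma\le\bar\Gamma$. Since $G\le B$, we have $G\le\sqrt{BG}$. Insert Theorem 4 and use $\sqrt{u+v}\le\sqrt u+\sqrt v$.

In the degenerate case $T=1$, the algorithm returns $f_0$ and the claim is deterministic. Put $s=\mathbb E_\nu\|r_0\|\ge G(f_0)$. Using $G\le\sqrt{BG}$ again, it suffices to show $\gamma\sigma^qs^q\le\bar\Gamma$.

Start with $n$ draws conditioned on $\|r_0\|\le s$. Replace them one at a time by draws conditioned on $\|r_0\|\ge s$, and stop as soon as the sample mean of $\|r_0\|$ is at least $s$. Each of the $n+1$ possible samples has a law absolutely continuous with respect to $\nu^n$, so (1) holds for all of them almost surely. For the stopped sample, $a_0\ge s$ and $\mathbb E_{\mu_0}\|g_0\|\le\|w_0\|s+\beta/n$.

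Taylor's theorem gives $0\le l(f_0-r_0/A,y)\le l(f_0,y)-\|r_0\|^2/(2A)$, so $s^2\le2A\mathcal R_0$. Therefore

$$
\|V_0\|^2\le K\beta\,\mathbb E_{\mu_0}\|g_0\|\le K\beta\|w_0\|\sqrt{2A\mathcal R_0}+\frac{K\beta^2}n\le\bar\Gamma-\gamma\epsilon .
$$

The last step uses the arithmetic–geometric mean inequality on the first and third terms of $\bar\Gamma$, and $M\ge\sqrt K$ on the second. Now (1) gives $\gamma\sigma^qs^q\le\bar\Gamma$. ∎
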